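# One Failure per Wall: Active Calibration of Analytic Reachable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned reachable set has to be corrected against rollouts of the system. Every error that can be found only by chance costs either many samples or a safety violation. We determine how many such errors are unavoidable. Suppose the boundary of the set lies in the zero set of an unknown analytic function, drawn from a compact family, with at most $s$ irreducible components, or *walls*. We give a boundary-sampling learner that errs at most $s$ times on any sequence of states at distance more than $\tau$ from the boundary. It uses $\mathrm{polylog}(1/\tau)$ pass/fail rollouts and needs neither a parametric model nor a sampling distribution. In dimension $n$, avoiding even one of these errors can require order $\tau^{-n}$ rollouts. For algebraic boundaries of degree $d$, the learner errs at most $d$ times in every dimension. Inside Pick-to-Learn, it certifies risk $\epsilon$ with confidence $1-\delta$ from $O((s+\log(1/\delta))/\epsilon)$ calibration samples.

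## I. INTRODUCTION

Learned reachable sets are usually calibrated on IID rollouts [2], [3]. Deglurkar, Smith, Li, and Tomlin [1] proposed to sample actively near the boundary and to use a small calibration set for the guarantee. Their experiments show savings, but their analysis does not show that few samples suffice. They close by observing that the calibration set is meant to capture model error, although its size ignores the state dimension.

Behind this observation lies a basic question. Boundary sampling refines the boundary that the learner already knows about. An unsuspected part of the boundary must first be exposed by a misclassified state, during calibration or in deployment. *How many such states are needed?* One might expect the answer to grow with the resolution, the number of parameters, or the number of connected pieces of the set.

We show that the number of irreducible analytic pieces of the boundary is always enough. One mistake exposes a tiny patch of a wall, bisection locates that patch very precisely, and analytic continuation determines the rest. The continuation passes through complex states, so it reaches real pieces that do not touch the patch. For example, $\sum_i(x_i^2-1/4)^2=\xi$ is a single wall with $2^n$ real pieces when $\xi>0$ is small. The difficulty is to do this at finite precision, uniformly over walls that may be nearly singular, nearly reducible, or nearly coincident. Our results are:

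- A learner that makes at most one mistake per wall on adversarially chosen states, with polylogarithmically many rollouts, even for infinite-dimensional families.
- An explicit version for semialgebraic sets, where the mistakes are bounded by the degree.
- A Pick-to-Learn certificate whose calibration set has size proportional to the number of walls, and which stays valid if the analytic assumption is false.
- Lower bounds showing that the dependence on the number of walls is optimal.

Section II reviews earlier work and Section III defines the problem. Section IV gives the method and its guarantees, Section V gives examples and lower bounds, and Section VI concludes.

## II. RELATED WORK

### A. Sample-Based Guarantees for Reachable Sets

Lin and Bansal [2], [3] calibrate a level of a learned value function by scenario optimization. The method of [1] combines Pick-to-Learn [4] on an unlabeled pool with conformal prediction. Its hypothesis depends on the reused calibration set, as its Remark 2 notes, whereas the conformal step requires independence. We keep its two datasets but treat both by compression, and we do not use its theorem.

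Liu *et al.* [5] prove sample lower bounds, exponential in the dimension, for recovering reachable sets of Lipschitz systems. Model predictive shielding [6] avoids misclassification by spending a rollout on every decision.

### B. Learning with Queries and Counterexamples

Trading queries for mistakes was studied in [7]. For polytopes, it is classical that oppositely labeled points and bisection reveal a facet [8], [9]. We extend that principle to curved walls with infinitely many unknown coefficients. Diakonikolas, Kane, and Ma [10] learn one halfspace under the Gaussian distribution, even with noise, from $\tilde O(1/\epsilon+n\,\mathrm{polylog}(1/\epsilon))$ queries. They also show that queries outside the pool are essential. For polynomial thresholds, pool queries give no worst-case savings already in two variables [11].

The closest algorithm is $S^2$ [12], which bisects paths between oppositely labeled vertices of a graph. On a grid of mesh $\tau$ it pays for the whole boundary, of size $\tau^{1-n}$, and it must discover each connected piece separately. We also borrow the detection of varieties by Christoffel functions [13], the determinant argument of Gaussian process (GP) optimization [14], and the block argument for stable compression [15]. The new ingredient is the counting argument in Theorems 1 and 2.

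## III. PROBLEM DEFINITION

Let $\mathcal X=[-1,1]^n$ with $n\ge2$, and measure distances between states in the maximum norm. As in [1], $V_{\tilde\pi}(x,T)>0$ means that the policy $\tilde\pi$ takes $x$ to the target within $T$ steps without violating the constraints. Set $y(x)=+1$ in this case and $y(x)=-1$ otherwise. A *rollout* returns $y(x)$ at a chosen state.

Fix a connected open set $U\subset\mathbb C^n$ containing $\mathcal X$. For a holomorphic $g\not\equiv0$ on $U$, the *walls* of $g$ are the irreducible components of its zero set that meet $\mathcal X$, counted with multiplicity. We say that $g$ *bounds* $y$ if $y$ is locally constant on $\mathcal X\cap\{g\ne0\}$. The labels of the resulting regions are arbitrary.

An *$s$-wall family*, $s\ge1$, is a set $\mathcal G$ of such functions that is compact under locally uniform convergence and whose members have at most $s$ walls. For example, by Montel's theorem and Weierstrass preparation, the functions with $\sup_U|g|\le1$ and $\sup_{\mathcal X}|g|\ge c>0$ form such a family for some finite $s$. The learner knows $\mathcal G$, but not $g$ or $y$.

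For $\tau\in(0,1/2)$, a state is *$\tau$-robust* if $y$ is constant on the states within distance $\tau$ of it. If the value function is $L$-Lipschitz, $|V_{\tilde\pi}(x,T)|>L\tau$ suffices.

An adversary presents states one at a time. The learner may perform rollouts, then predicts the label, and is told if it has made a *mistake*.

## IV. WALL-BY-WALL PICK-TO-LEARN

Section IV-A describes the learner, Section IV-B bounds its mistakes, and Section IV-C turns that bound into a certificate.

### A. The Boundary-Sampling Learner

Choose a holomorphic feature map $\phi:U\to\ell^2$ such that every $g\in\mathcal G$ equals $u^*\phi$ for some $\|u\|\le1$. One always exists: take an orthonormal basis of the Bergman space of a continuous weight $\omega>0$ with $\int_U\omega\sup_{\mathcal G}|g|^2\le1$. Let $\Lambda\ge1$ bound the norm and Lipschitz constant of $\phi$ on a complex neighborhood of $\mathcal X$.

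The learner has two thresholds $\eta\ll\theta$ and stores a list $Z$ of states very close to the boundary. Define

$$A=I+\eta^{-4}\sum_{z\in Z}\phi(z)\phi(z)^*,\qquad \sigma(x)=\|A^{-1/2}\phi(x)\|.$$

This is the posterior standard deviation of a GP that has observed the value zero on $Z$, so small $\sigma$ indicates a known wall. It is defined at complex states too, decreases as $Z$ grows, and inherits the bounds and Lipschitz constants of $\phi$.

A *cell* is a connected component of $\mathcal X\cap\{\sigma>\theta\}$. A cell may hold one labeled state, its *anchor*. Let $B(x)$ be the set of states within $\tau/2$ of $x$. All choices below follow a fixed measurable rule.

**Algorithm 1.** Start with $Z$ empty and no anchors. On receiving $x$:

1. Let $\hat x$ maximize $\sigma$ over $B(x)$.
2. If $\hat x$ is not in a cell with an anchor, call $x$ *flagged*. Roll out $\hat x$ and make it the anchor of its cell.
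3. Predict the label of the anchor $a$ in the cell of $\hat x$.
4. After a mistake, *repair*. While a connected subset of $\mathcal X\cap\{\sigma>\eta\}$ meets both $B(a)$ and $B(\hat x)$:
   - take a shortest chain in it from $B(a)$ to $B(\hat x)$ with steps at most $\eta^2/\Lambda$;
   - bisect the chain to find consecutive states with different labels;
   - add one of these two states to $Z$.
5. After a repair, delete all anchors.

### B. Counting Mistakes

**Theorem 1.** *Let $\mathcal G$ be an $s$-wall family. For every $\tau$, the parameters of Algorithm 1 can be chosen so that the following holds for every $y$ bounded by a member of $\mathcal G$. On every finite or infinite sequence of $\tau$-robust states, the algorithm makes at most $s$ mistakes and uses*

$$O\big(\log^{(n+1)(s+2)}(1/\tau)\big)$$

*rollouts. The implied constant depends only on $\mathcal G$.*

*Proof sketch.* Intersect the unknown zero set with small complex discs, and count the intersection points at which $\sigma$ is tiny. A repair raises this count on a set of discs of measure $\tau^{O(1)}$. Individual intersection points may branch as the disc moves, but their symmetric functions are holomorphic. The increase therefore spreads to every disc reachable by deformation. Small transversal discs of one wall can all be deformed into each other, so each wall carries a single counter, bounded by its multiplicity. Every mistake raises one counter. The Appendix has the full proof. ∎

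For polynomial boundaries, a different argument gives explicit bounds.

**Theorem 2.** *Suppose $y$ is bounded by a nonzero polynomial of degree at most $d$, where $d\ge1$. With monomial features and suitable thresholds, Algorithm 1 makes at most $d$ mistakes on every sequence of $\tau$-robust states. It uses $O\big((12d)^n d^4\log(1/\tau)\big)$ rollouts, with an absolute implied constant.*

**Remark 1.** An unreported mistake triggers no repair. Hence, if only false "safe" verdicts are reported, there are still at most $s$ of them. The states may also depend on earlier verdicts, as they do behind a safety filter. Suppose each of $H$ states has conditional density at most $\kappa\ge1$ given the past, relative to the uniform distribution. By (4) in the Appendix, with probability $1-\delta$ all of them are $\tau$-robust for $\tau=(\delta/2\kappa H)^{O(1)}$. Thus $H$ decisions cost at most $s$ false "safe" verdicts and $\mathrm{polylog}(\kappa H/\delta)$ rollouts.

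### C. Certifying the Calibrated Set

Let $P$ be the distribution of initial states, and let $J$ be the rollout bound of Theorem 1. For $\epsilon,\delta\in(0,1)$, put

$$m(k)=2k\left\lceil \frac2\epsilon\Big(\ln4+\frac{\ln(2/\delta)}k\Big)\right\rceil\le\frac{8k+4\ln(2/\delta)}{\epsilon}.$$

**Algorithm 2.** Draw from $P$ an unlabeled IID pool $D$ of size $m(J)$ and an independent labeled IID calibration set $C$ of size $m(s)$. Repeat:

1. If some state in $D$ would be flagged, present the first one to Algorithm 1.
2. Otherwise, if some state in $C$ would be unflagged and misclassified, present the first one.
3. Otherwise, return the current classifier $h$, with flagged states declared unsafe.

Abort if more than $J$ picks from $D$ or $s$ picks from $C$ are needed, or if a step of Algorithm 1 cannot be carried out.

**Theorem 3.** *(a) For every $P$ and every measurable $y$, the probability that Algorithm 2 returns an $h$ with $P(h\ne y)>\epsilon$ is at most $\delta$.*

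*(b) Suppose $y$ is bounded by a member of an $s$-wall family $\mathcal G$, and $P$ has density at most $\kappa$ relative to the uniform distribution. For a suitable $\tau$, Algorithm 2 returns with probability at least $1-\delta$. Its total number of rollouts is at most*

$$\frac{8s+4\ln(2/\delta)}{\epsilon}+O_{\mathcal G}\Big(\log^{(n+1)(s+2)}\frac{2\kappa}{\epsilon\delta}\Big).$$

The dimension enters only the polylogarithmic term. This explains the observation in [1]: the calibration set has only to expose walls, and boundary sampling does the rest.

## V. EXAMPLES AND LOWER BOUNDS

**Reach-Avoid Sets.** Let the closed-loop map $F$ be real analytic on $\mathbb R^n$. Let the target and constraints be Boolean combinations of analytic inequalities $c_i>0$, $i\le m$. Then $y$ is bounded by

$$g=\prod_{t=0}^T\prod_{i=1}^m c_i\circ F^t,$$

where identically zero factors are omitted.

For a nonparametric example, consider the mechanical system $v^+=\lambda v+f(q)$, $q^+=q+v^+$, with $\lambda\ne0$ and nonconstant affine $c_i$. The force $f$, which includes position feedback, is an unknown entire function obeying a given growth bound. These systems give a compact family. Since $F$ is a biholomorphism of $\mathbb C^n$, each factor has at most one wall. Hence **at most $m(T+1)$ mistakes occur, whatever the force and the dimension.**

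Polynomial dynamics with ReLU policies, saturations, and polynomial constraints give semialgebraic sets, so Theorem 2 applies to them. The degree may then be exponential in $T$.

**Optimality.** In (a) and (b) below, constants may depend on $n$, $s$, and $d$.

**Theorem 4.**

*(a) For $n\ge3$, there is an $s$-wall family on which any randomized learner with $q$ rollouts can be forced to make $s$ mistakes on $\tau$-robust states with probability $1-O((q+1)\tau^n)$. For degree $d\ge3$, it can be forced to make $d-2$ mistakes with probability $1-O((q+1)\sqrt\tau)$.*

*(b) A deterministic learner for degree $d$ with at most $k$ mistakes needs $\big(\binom{n+d}{n}-1-k\big)\log_2(1/\tau)-O(k+1)$ rollouts.*

*(c) For $s\ge2$, $\epsilon\le1/256$, and uniform $P$, there is an $s$-wall family on which reaching risk $\epsilon$ with probability $1/2$ takes $\Omega(s/\epsilon)$ rollouts, however they are chosen.*

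*(d) For degree $d\ge2$ and small $\epsilon$, there is a $P$ of density at most $2$ for which reaching risk $\epsilon$ with probability above $3/4$ from IID rollouts alone takes more than $\lfloor d/2\rfloor^n/(32\epsilon)$ of them.*

So for degree $d\geq 2$, the coefficient of $1/\epsilon$ at constant confidence is $\Theta(d)$ with active sampling, and at least of order $\lfloor d/2\rfloor^n$ without it.

## VI. CONCLUSIONS

An active learner needs at most one counterexample per wall of an analytic reachable set, and in general no fewer. This number controls both the failures in deployment and the size of the calibration set.

The results count rollouts, and we make no claim about running time. They require exact labels at high precision, and the mistake bounds require the boundary to lie exactly in an analytic hypersurface. The constant in Theorem 1 comes from compactness, and we do not claim that its exponent is optimal.

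## REFERENCES

[1] S. Deglurkar, E. Smith, J. Li, and C. J. Tomlin, "Active calibration of reachable sets using approximate Pick-to-Learn," arXiv:2603.24894, 2026.

[2] A. Lin and S. Bansal, "Generating formal safety assurances for high-dimensional reachability," *ICRA*, 2023.

[3] A. Lin and S. Bansal, "Verification of neural reachable tubes via scenario optimization and conformal prediction," *L4DC*, 2024.

[4] D. Paccagnan, M. C. Campi, and S. Garatti, "The Pick-to-Learn algorithm," *NeurIPS*, 2023.

[5] J. Liu, I. Tabbara, H. Sibai, and E. Mallada, "On the limits of sampling-based reachability," arXiv:2607.18606, 2026.

[6] O. Bastani, "Safe reinforcement learning with nonlinear dynamics via model predictive shielding," *ACC*, 2021.

[7] N. Bshouty, S. Goldman, T. Hancock, and S. Matar, "Asking questions to minimize errors," *J. Comput. Syst. Sci.*, 1996.

[8] E. Baum, "Neural net algorithms that learn in polynomial time from examples and queries," *IEEE Trans. Neural Netw.*, 1991.

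[9] S. Kwek and L. Pitt, "PAC learning intersections of halfspaces with membership queries," *Algorithmica*, 1998.

[10] I. Diakonikolas, D. Kane, and M. Ma, "Active learning of general halfspaces: Label queries vs membership queries," *NeurIPS*, 2024.

[11] O. Ben-Eliezer, M. Hopkins, C. Yang, and H. Yu, "Active learning polynomial threshold functions," *NeurIPS*, 2022.

[12] G. Dasarathy, R. Nowak, and X. Zhu, "$S^2$: An efficient graph based active learning algorithm," *COLT*, 2015.

[13] E. Pauwels, M. Putinar, and J.-B. Lasserre, "Data analysis from empirical moments and the Christoffel function," *Found. Comput. Math.*, 2021.

[14] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Gaussian process optimization in the bandit setting," *ICML*, 2010.

[15] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," *COLT*, 2020.

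[16] Yu. Brudnyi and M. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izv.*, 1973.

[17] O. Kovrijkine, "Some results related to the Logvinenko–Sereda theorem," *Proc. AMS*, 2001.

[18] M. Klimek, *Pluripotential Theory*, Oxford, 1991.

[19] H. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. AMS*, 1968.

[20] A. Ostrowski, *Solution of Equations in Euclidean and Banach Spaces*, Academic Press, 1973.

[21] E. Chirka, *Complex Analytic Sets*, Kluwer, 1989.

## APPENDIX

We first list the tools and three lemmas, then prove the lemmas and the theorems. The letters $c$ and $K$ denote positive constants that may change from line to line.

### A. Tools and Statements

**(F1) Remez inequality [16].** If $E$ has relative measure $m$ in a convex body $Y\subset\mathbb R^k$, every polynomial $q$ satisfies $\sup_Y|q|\le(4k/m)^{\deg q}\sup_E|q|$. Complex coefficients are allowed, by rotating and taking real parts.

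**(F2) Propagation of smallness.** Let $Y$ be a compact subset of a domain in $\mathbb C^k$. There is $c>0$ such that, if $f$ is holomorphic with $|f|\le1$ on the domain and $E\subset Y\cap\mathbb R^k$ has measure at least $m\le1/2$, then

$$\sup_Y|f|\le(\sup_E|f|)^{c/\log(1/m)}.$$

This standard estimate follows from [17, Lemma 1]: if $f$ is holomorphic on $|t|<5$, $|f(0)|\ge1$, $M=\max_{|t|\le4}|f|$, and $E\subset[0,1]$, then $\sup_{[0,1]}|f|\le(K/|E|)^{\log_2M}\sup_E|f|$. To deduce it, cover $Y\cap\mathbb R^k$ by finitely many small real balls. One contains measure $cm$ of $E$. From each of its points $b$, some ray meets that part of $E$ in length at least $cm$. The lemma, applied to $f/f(b)$ on this ray, gives the estimate on the ball. The two-constants theorem [18] extends it to $Y$, losing a constant factor in the exponent.

**(F3) Warren's bound [19].** The complement in $\mathbb R^n$ of the zero sets of $k$ real polynomials of degree at most $d$ has at most $2(2d)^n3^k$ components.

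**(F4) Root perturbation [20].** If two monic polynomials of degree $k$ have bounded coefficients that differ by at most $\xi$, their roots can be matched within distance $K\xi^{1/k}$.

We also use two elementary observations.

**(F5) Chains.** Two points of a connected subset of $\mathcal X$ are joined by a chain in that subset with steps at most $h\le1$. A shortest chain has at most $2(4/h)^n$ points, because its odd-numbered points are more than $h$ apart.

**(F6) Simultaneous large values.** Let $\mathcal E$ be a convex set of functions, invariant under unit complex scalars. Suppose $\max_{q\in\mathcal E}|q(z_i)|=\sigma_i>0$ for $i\le k$. Then some $q\in\mathcal E$ has $\prod_i|q(z_i)|\ge k^{-k}\prod_i\sigma_i$, and hence $|q(z_i)|\ge k^{-k}\sigma_i$ for each $i$. Indeed, average the $k$ maximizers with independent uniform phases. Jensen's formula gives $\mathbb E\log|q(z_i)|\ge\log(\sigma_i/k)$.

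Write $\mathcal E=\{u^*A^{-1/2}\phi:\|u\|\le1\}$, so that $\sigma(z)=\max_{q\in\mathcal E}|q(z)|$. Let $R\ge1$ be such that $\phi$ is within $\eta^2$ on $\mathcal X$ of a polynomial map $\tilde\phi$ of degree at most $R$. Put $N=\binom{n+R}n$. Call the thresholds *admissible* if

$$\theta\le1,\qquad \eta\le\frac{\theta}{8\sqrt N\Lambda},\qquad \sup_{B(x)}|g|\ge4\sqrt N\theta\quad(x\in\mathcal X,\ g\in\mathcal G).$$

**Lemma 1.** *With admissible thresholds, all repairs together use $O(nN\log(1/\eta))$ rollouts. If $g\in\mathcal G$ bounds $y$ and all presented states are $\tau$-robust, then Algorithm 1 is well defined and $|g|\le2\sqrt N\sigma$. Moreover, any stretch without a mistake contains at most $6(12R)^n$ flags.*

Write $\sigma_{\rm old}$ and $\sigma_{\rm new}$ for $\sigma$ before and after a repair. A state is *fresh* if $\sigma_{\rm old}\ge\theta/2$ and $\sigma_{\rm new}\le\eta$ there. Put $\rho=\min(\tau,\theta/\Lambda)/8$.

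**Lemma 2.** *Under the hypotheses of Lemma 1, each repair has a polygonal path $\Pi\subset(1-\rho)\mathcal X$, with at most $2(2/\rho)^{2n}$ links of length at most $\rho^2$, with the following property. Let $\Pi'$ be any polygonal path with $L$ links and the same ends, lying within $\rho/2$ of $\Pi$. For some link of $\Pi'$, the segments that contain a fresh state and have ends within $\rho^3$ of that link's ends form a set of measure at least $\rho^{6n}/L$ in $\mathbb R^{2n}$.*

A *disc* is a pair $w=(b,e)\in\mathbb C^{2n}$, viewed as the map $\ell_w(t)=b+te$, $|t|\le1$. Given $g_0\in\mathcal G$, let $\Omega$ be the open set of discs in $U$ on whose boundary circle $g_0$ does not vanish. Zeros on a disc are counted with multiplicity. A *real slice* is the image of $\mathbb R^{2n}$ under an invertible complex affine map, with the transported measure.

**Lemma 3.** *Fix a compact subset $Y$ of a component of $\Omega$, and a real slice. There are $c,K>0$ such that the following holds for all $g$ near $g_0$, all $\sigma$, and all $M>0$. Let $E\subset Y$ lie in the slice and have measure at least $m\le1/2$. If every disc in $E$ has at least $a$ zeros of $g$ at which $\sigma\le e^{-M}$, then every disc in $Y$ has at least $a$ zeros of $g$ at which*

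$$\sigma\le K\exp\big(-cM/\log(1/m)\big).$$

### B. Proof of Lemma 1

Each added state has $\sigma>\eta$, so it multiplies $\det A$ by more than $\eta^{-2}$. The values of $\tilde\phi$ lie in a subspace of dimension at most $N$. Apply Fischer's determinant inequality to this subspace and its complement, and use $\det(I+S)\le e^{\operatorname{tr}S}$ on the complement. This gives

$$\eta^{-2|Z|}\le\det A\le(1+|Z|\Lambda^2\eta^{-4})^Ne^{|Z|}.$$

At $|Z|=4N$, admissibility would give $\eta^{-8}\le\eta^{-6}e^4$, which is false because $\eta\le1/8$. Hence $|Z|<4N$. By (F5), each bisection takes $O(n\log(1/\eta))$ rollouts.

Now suppose that $g=u^*\phi$ bounds $y$ and the states are robust. Then $y=y(x)$ throughout $B(\hat x)$, and $y$ is likewise constant on $B(a)$ for each anchor. Every chain in a repair therefore has ends with different labels. The segment between the two states found contains a zero of $g$, so $|g|\le\eta^2$ on $Z$. By Cauchy–Schwarz,

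$$|g|^2\le(u^*Au)\,\sigma^2\le(1+|Z|)\sigma^2\le4N\sigma^2.$$

Admissibility now gives $\sigma(\hat x)\ge2\theta$, so $\hat x$ lies in a cell.

The real polynomial $v=\|A^{-1/2}\tilde\phi\|^2$ has degree at most $2R$, and $|\sqrt v-\sigma|<\theta/2$ on $\mathcal X$. Each anchored cell thus contains a whole component of $(-1,1)^n\cap\{v>9\theta^2/4\}$. Applying (F3) to $v-9\theta^2/4$ and the $n$ polynomials $1-x_i^2$ shows that there are at most $6(12R)^n$ such components. Each flag anchors a new cell. ∎

### C. Proof of Lemma 2

Take a shortest chain from $a$ to $\hat x$ in their cell with steps at most $\rho^2$. Join its points by segments and multiply by $1-\rho$ to obtain $\Pi$. The bound on the links follows from (F5).

Move the vertices of $\Pi'$ by independent uniform vectors in $[-\rho^3,\rho^3]^n$. The resulting path lies in $\mathcal X$ and joins $B(a)$ to $B(\hat x)$. It stays within $3\rho$ of the chain, so $\sigma_{\rm old}\ge\theta/2$ on it. The repair has stopped, so the path also meets $\{\sigma_{\rm new}\le\eta\}$. It therefore always contains a fresh state, and some link contains one with probability at least $1/L$. ∎

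### D. Proof of Lemma 3

Choose a domain $\Omega'\supset Y$ with compact closure in $\Omega$. By Rouché's theorem, every $g$ near $g_0$ has the same number $k$ of zeros $z_1(w),\dots,z_k(w)$ on every disc $w\in\Omega'$.

For $q\in\mathcal E$, let $S_j(w)$ be the $j$th elementary symmetric function of the values $q(z_i(w))$. The power sums

$$\sum_i q(z_i(w))^j=\frac1{2\pi \mathrm i}\oint_{|t|=1} q(\ell_w(t))^j\,\frac{(g\circ\ell_w)'(t)}{g(\ell_w(t))}\,dt$$

are holomorphic in $w$, so the $S_j$ are too. They are uniformly bounded because $|q|\le\|\phi\|$.

If $j>k-a$, every term of $S_j$ includes one of the $a$ small values, so $|S_j|\le Ke^{-M}$ on $E$. By (F2),

$$|S_j|\le\xi:=K\exp\big(-cM/\log(1/m)\big)\quad\text{on }Y\qquad(j>k-a).$$

For $w\in Y$, the polynomial $\prod_i(X-q(z_i(w)))$ is therefore within $\xi$ of a monic polynomial divisible by $X^a$. By (F4), at least $a$ of the values $|q(z_i(w))|$ are at most $K\xi^{1/k}$.

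This holds for every $q\in\mathcal E$. For the given $w$, use (F6) to choose $q$ with $|q(z_i(w))|\ge k^{-k}\sigma(z_i(w))$ for all $i$. The claim follows. ∎

### E. Proof of Theorem 1

**Parameters.** Put $\Theta=\log(1/\tau)$ and $\eta=\exp(-\Theta^{s+2})$. The Chebyshev expansion of $\phi$ converges geometrically on $\mathcal X$, so we may take $R=O(\Theta^{s+2})$. By compactness, $\inf_{\mathcal G}\sup_{\mathcal X}|g|>0$. Hence (F2) gives

$$\sup_E|g|\ge m^K\qquad(g\in\mathcal G,\ E\subset\mathcal X,\ |E|\ge m,\ m\le1/2).\tag{1}$$

Thus $\theta=\tau^{K}$, with a larger $K$, is admissible for all small $\tau$. Once the mistakes are bounded, Lemma 1 gives the rollout bound. It suffices to treat $\tau\le\tau_0(\mathcal G)$, since for larger $\tau$ we can run the algorithm with $\tau_0$.

Suppose that, along a sequence $\tau\to0$, there are functions $g=g_\tau\in\mathcal G$ and runs with $s+1$ mistakes. Pass to a subsequence on which $g\to g_0\in\mathcal G$, and define $\Omega$ from $g_0$. Constants may depend on $g_0$ but not on $\tau$. Whenever we choose among finitely many options, we pass to a subsequence on which the choice is constant.

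Say that a zero of $g$ has *level* $j$ if $\sigma\le\exp(-c\Theta^j)$ there for all small $\tau$. Lemma 3 preserves the level when $E$ has constant measure. It lowers the level by at most one when $E$ has measure at least $\tau^K$.

**Meridians.** Let $W$ be a wall of $g_0$, with multiplicity $\mu_W$. A *meridian* of $W$ is a disc in $U$ that meets $\{g_0=0\}$ only at its center, transversally, at a smooth point lying on $W$. It carries $\mu_W$ zeros of $g_0$.

The smooth points of $\{g_0=0\}$ on $W$ form a connected manifold [21, §5]. The transversal complex directions at each such point form a connected set. We can therefore deform one meridian into any other by shrinking it, sliding it along a path, and enlarging it. So all meridians of $W$ lie in one component $\Omega_W$ of $\Omega$.

We prove the following for $j=0,\dots,s+1$.

> $(I_j)$ After the $j$th repair, there are integers $0\le a_W\le\mu_W$ with $\sum_Wa_W=j$ such that, uniformly on each compact subset of $\Omega_W$, every disc has at least $a_W$ zeros of $g$ of level $s+2-j$.

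The statement $(I_0)$ is trivial, and $(I_{s+1})$ contradicts $\sum_W\mu_W\le s$.

**Reference discs.** At each $x\in\mathcal X$, choose a real basis on which the lowest homogeneous term of $g_0$ at $x$ does not vanish. After shortening its vectors $e$, the discs $(x,e)$ lie in $\Omega$. They also avoid the components of $\{g_0=0\}$ that miss $\mathcal X$. Both properties hold on a closed ball around $(x,e)$.

By compactness, finitely many bases and balls suffice: every $x\in\mathcal X$ has one of these bases such that each $(x,e)$ lies in the inner half of one of these balls.

By Sard's theorem, each ball $Y$ has an interior disc $w^*$ that meets $\{g_0=0\}$ only transversally at smooth points. Let these points have parameters $t_1,\dots,t_l$ and lie on walls $W_1,\dots,W_l$, possibly repeated. Define the invertible linear maps $T_i(b,e)=(b+t_ie,\beta e)$, with $\beta>0$ so small that the $T_iw^*$ are disjoint meridians inside $w^*$.

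Take a small closed ball $Y^*\subset Y$ around $w^*$. For $w\in Y^*$, the subdiscs $T_iw$ are disjoint and lie in $\Omega_{W_i}$. By Rouché's theorem, for small $\tau$ they contain all the zeros of $g$ on $w$.

Now assume $(I_j)$ for some $j\le s$, and consider the next repair.

**Step 1: many discs contain a fresh state.** Take $\Pi$ from Lemma 2. Expand each link in the basis attached to its initial vertex, and write each coefficient as a difference of two numbers in $[\rho^2,K\rho^2]$. This replaces the link by $2n$ links $\lambda e$ with $\rho^2\le|\lambda|\le K\rho^2$. For small $\tau$, the resulting path $\Pi'$ lies within $\rho/2$ of $\Pi$.

Send each segment $[v,v']$ supplied by Lemma 2 to the disc $(v,(v'-v)/\lambda)$. These discs lie within $K\rho$ of a disc $(x,e)$ as above. They form a set $E\subset Y\cap\mathbb R^{2n}$ of measure at least $\tau^K$, for one reference ball $Y$. Each contains a fresh state $\ell_w(t)$ with $|t|\le1/2$.

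**Step 2: each of these discs has a newly small zero.** Let $\zeta_1,\dots,\zeta_k$ be the zeros of $g\circ\ell_w$ in the unit disc. Since $|g|\ge c$ on the boundary circle, the minimum modulus principle and Lemma 1 give

$$c\prod_i|t-\zeta_i|\le|g(\ell_w(t))|\le2\sqrt N\eta .$$

So $k\ge1$, and some zero lies within $\eta^c$ of the fresh state. By Lipschitz continuity, this zero has level $s+2$ for $\sigma_{\rm new}$. It also has $\sigma_{\rm old}\ge\theta/4\ge e^{-K\Theta}$.

**Step 3: the count rises on all of $Y$.** Put $a=\sum_ia_{W_i}$. By $(I_j)$, every disc in $Y^*$ has at least $a$ zeros of level $s+2-j$ for $\sigma_{\rm old}$. Lemma 3, applied to $Y^*\cap(w^*+\mathbb R^{2n})$, extends this to all of $Y$.

Since $s+2-j\ge2$, the zero from Step 2 is not among these. As $\sigma_{\rm new}\le\sigma_{\rm old}$, every disc in $E$ has at least $a+1$ zeros of level $s+2-j$ for $\sigma_{\rm new}$. By Lemma 3, every disc in $Y$ has at least $a+1$ zeros of level $s+1-j$.

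**Step 4: one counter rises.** For each $w\in Y^*$, some subdisc $T_iw$ contains at least $a_{W_i}+1$ of these zeros. A single index $i$ works on at least a $1/l$ fraction of $Y^*\cap(w^*+\mathbb R^{2n})$. In particular, $a_{W_i}+1\le\mu_{W_i}$.

The image of this fraction under $T_i$ has constant measure in a real slice. Lemma 3 extends the count $a_{W_i}+1$, at level $s+1-j$, to every compact subset of $\Omega_{W_i}$. The other counts persist because $\sigma$ has decreased. This proves $(I_{j+1})$, and the theorem follows. ∎

### F. Proof of Theorem 2

All constants in this proof are absolute. Let $\phi$ list the monomials of degree at most $d$. Then $R=d$, and $\Lambda=d2^d\sqrt N$ works on the polydisc of radius $2$. Scale $g$ to have coefficient norm $1$. We may assume that $k=\deg g\ge1$.

**Parameters.** By Parseval's identity, $|g(x+\mathrm ix')|\ge1$ for some $x,x'\in\mathcal X$. The polynomial $g(\alpha x+\beta x')$ is bounded by $\sup_{\mathcal X}|g|$ for real $|\alpha|,|\beta|\le1/2$. Bernstein's growth inequality in each variable gives $\sup_{\mathcal X}|g|\ge25^{-d}$.

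Put $\Theta=nd\log(1/\tau)$. By (F1), we can satisfy the last admissibility condition with $\log(1/\theta)=O(\Theta)$. Then $\log N$, $\log\Lambda$, and $\log(1/\rho)$ are also $O(\Theta)$. Set $\log(1/\eta)=K_0nd^3\Theta$ with $K_0$ large.

**Potential.** Let $\mathcal E_0$ be the initial $\mathcal E$, and put $\mathcal E^+=\mathcal E+\eta\mathcal E_0$. Then

$$\max_{q\in\mathcal E^+}|q(z)|=\sigma^+(z):=\sigma(z)+\eta\|\phi(z)\|.$$

For $w=(v,v')\in\mathcal X^2$, let $\gamma(w)$ be the coefficient of $t^k$ in $g(v+t(v'-v))$. It is nonzero for almost every $w$. For such $w$, let $z_1,\dots,z_k$ be the complex zeros of $g$ on this line. For $\deg q\le d$, the resultant

$$\operatorname{Res}(w,q)=\gamma(w)^d\prod_iq(z_i)$$

is a polynomial in $w$ of degree at most $2d^2$, by Sylvester's formula. Define

$$\Psi=\sup_{q\in\mathcal E^+}\ \sup_{w\in\mathcal X^2}|\operatorname{Res}(w,q)|.$$

Its initial value $\Psi_0$ is positive and finite. Since $\mathcal E^+\supset\eta\mathcal E_0$, homogeneity in $q$ gives at all times

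$$\Psi\ge(\eta/2)^d\,\Psi_0.\tag{2}$$

**Decrease at a repair.** Lemma 2 with $\Pi'=\Pi$ gives a set $E\subset\mathcal X^2$ of relative measure at least $m=e^{-O(n\Theta)}$ whose segments contain a fresh state $x^*$. Discard the segments with $\gamma(w)=0$ or $|g(v)|<25^{-d}(m/8n)^d$. By (F1), measure at least $m/2$ remains.

For a remaining segment, put $\Delta_i=\min(1,\|z_i-x^*\|_\infty)$. Then

$$3^{-d}\prod_i\Delta_i\le\prod_i\frac{\|z_i-x^*\|_\infty}{\|z_i-v\|_\infty}=\frac{|g(x^*)|}{|g(v)|}\le\eta\,e^{O(nd\Theta)}.$$

Moreover,

$$\frac{\sigma^+_{\rm new}(z_i)}{\sigma^+_{\rm old}(z_i)}\le\frac{12\Lambda}\theta\max(\eta,\Delta_i).$$

If $\Delta_i\le\theta/(4\Lambda)$, this follows from freshness and Lipschitz continuity. Otherwise it holds because the ratio is at most $1$.

Since $\prod_i\max(\eta,\Delta_i)\le\max(\eta,\prod_i\Delta_i)$, the product of these ratios is at most $\eta e^{O(nd\Theta)}$. By (F6), $|\gamma(w)|^d\prod_i\sigma^+_{\rm old}(z_i)\le d^d\Psi_{\rm old}$. So for $q\in\mathcal E^+_{\rm new}$ and every remaining $w$,

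$$|\operatorname{Res}(w,q)|\le\eta\,e^{O(nd\Theta)}\Psi_{\rm old}.$$

Applying (F1) on $\mathcal X^2$ gives

$$\Psi_{\rm new}\le\eta\,e^{O(nd^2\Theta)}\Psi_{\rm old}.\tag{3}$$

After $d+1$ repairs, (2) and (3) would give $\log(1/\eta)=O(nd^3\Theta)$ with a constant independent of $K_0$. This is false for large $K_0$. Finally, Lemma 1 bounds the rollouts by $6(d+1)(12d)^n+O(Nn^3d^4\log(1/\tau))$, and $N\le(2d)^n$. ∎

### G. Proof of Theorem 3

(a) Fix $y$. The run, including its active rollouts, is a deterministic function of $(C,D)$. Deleting states that are never picked does not change it.

Following [15], split $C$ into $2s$ blocks of equal length $b$. If the algorithm returns, its picks from $C$ lie in some $s$ blocks. The run on those blocks and $D$ ends in the same learner state. Its set of unflagged, misclassified states then misses the other $sb$ samples.

For a fixed choice of blocks, those samples are independent of that run. So the probability that the algorithm returns with this set having mass above $\epsilon/2$ is at most $4^se^{-\epsilon sb/2}\le\delta/2$. The same argument with $D$ and $J$ bounds the mass of the flagged set. Every error of $h$ lies in one of these two sets.

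(b) A state that is not $\tau$-robust lies within $\tau$ of a zero of $g$, so it has $|g|\le\Lambda\tau$. By (1),

$$\operatorname{vol}\{x:x\text{ is not }\tau\text{-robust}\}\le K\tau^c.\tag{4}$$

Take $\tau=(\epsilon\delta/2\kappa)^{K_1}$ with $K_1=K_1(\mathcal G)$ large. Since $J$ is polylogarithmic in $1/\tau$, all states in $C\cup D$ are robust with probability at least $1-\delta$. Every pick from $D$ uses a rollout, and every pick from $C$ is a mistake. Theorem 1 therefore rules out an abort on this event. The rollout bound follows from Lemma 1, the cap $J$, and $|C|=m(s)$. ∎

### H. Proof of Theorem 4

(a) Take $k$ groups of $b$ candidate regions, all disjoint and each containing a $\tau$-robust test state. Flip the label of one uniformly random region in each group, and present all test states in a fixed order.

Fix a group, the choices in the other groups, and the learner's randomness. Consider the run in which this group has no flipped region, with the budget $q$ enforced. It rolls out at most $q$ of the group's regions. Add to these the first region of the group, if any, whose test state it predicts as flipped. Unless the hidden region is one of these $q+1$, the real run agrees with this run until it errs on the group. So fewer than $k$ mistakes occur with probability at most $k(q+1)/b$.

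For the first claim, use $k=s$ and Euclidean balls of radius $2\sqrt n\tau$, so that $b$ is of order $\tau^{-n}$. The products of $s$ quadrics $\sum_i(x_i-a_i)^2-\beta$, with $a\in\mathcal X$ and $\beta\in[0,n]$, form a compact family. Each quadric is irreducible for $n\ge3$.

For the second claim, use $k=d-2$ caps of height $K\tau$, cut by hyperplanes from the cylinder $x_1^2+x_2^2\le1$. Then $b$ is of order $\tau^{-1/2}$.

(b) Let $N=\binom{n+d}n$. Polynomials of degree at most $d$, restricted to the graph $x_n=x_1^d$, form a space of dimension $N-1$. Choose $N-1$ interior points of the graph with independent evaluations. By the implicit function theorem, perturbing $x_n-x_1^d$ moves the crossings of the vertical lines through these points independently over small intervals.

Put the crossings on grids of spacing $K\tau$, and present the $O(1/\tau)$ grid midpoints. These are robust and distinguish $(c/\tau)^{N-1}$ targets. Their labels are determined by the rollout answers and the positions of the mistakes. Hence $(c/\tau)^{N-1}\le2^q(K/\tau)^k$.

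(c) Let $k=\lfloor s/2\rfloor$ and $b=\lfloor1/(8\epsilon)\rfloor\ge32$. Split $\mathcal X$ into $k$ groups of $b$ equal parallel slabs, and make one random slab in each group unsafe. These sets are bounded by products of $2k$ factors $x_1-a$ with $a\in[-1,1]$.

A classifier of risk at most $\epsilon$ errs on half or more of at most $k/4$ slabs. So, after the learner's $q$ rollouts, at most $5k/4$ further rollouts hit at least $3k/4$ hidden slabs.

On the other hand, $q'$ rollouts hit at most $4q'/b$ hidden slabs in expectation. Indeed, a rollout makes a new hit with probability at most $2/b$ until half of its group has been probed, and at most $2q'/b$ groups get that far. Thus $3k/8\le4(q+5k/4)/b$, which gives $q\ge kb/20$.

(d) Let $p$ be a univariate polynomial of degree $\lfloor d/2\rfloor$ with simple zeros, all in $(-1,1)$. For small $\xi>0$, the set $\{\sum_ip(x_i)^2<\xi\}$ has $k=\lfloor d/2\rfloor^n$ small components. Label them independently and uniformly, and label the rest of $\mathcal X$ safe. Give each component mass $8\epsilon/k$, spread uniformly, and spread the remaining mass uniformly outside. For small $\epsilon$ the density is at most $2$.

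With at most $k/(32\epsilon)$ samples, at least half of the components are unseen with probability at least $1/2$. The error on them is symmetrically distributed about half their mass. It is therefore at least $2\epsilon$ with conditional probability at least $1/2$. ∎
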